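\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Time delay as lack of interaction: convergence rates for nonlinear Hegselmann-Krause type models and gradient systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study nonlinear opinion models on a reciprocal network. Each agent may suspend its interaction on its own schedule, subject to a persistence condition, and information travels with arbitrary bounded delays. For scalar opinions and monotone Lipschitz couplings, possibly degenerate, we prove that the time needed to contract the diameter is at most a constant multiple of the time needed, at a comparable diameter, by the same nonlinear model without delays and interruptions. The constants are independent of the network and of the number of agents. The proof replaces the delays by an additional lack of interaction. It also gives convergence bounds, polynomial in the dimension, for every Euclidean gradient system that has an equilibrium and whose gradient step is nonexpansive in the maximum norm. We then treat vector opinions with a positive, locally Lipschitz, nonsymmetric influence function. The delays need not be small, but our constants grow exponentially with their bound.
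\end{abstract}

\section{Introduction}
Multiagent systems describe how a group reaches a common state through local exchanges, and the Hegselmann-Krause model \cite{HK} is their basic example in opinion formation. In applications, the exchanges are imperfect: agents stop interacting from time to time, and what they know about the others is out of date. One would like to know how much this slows down a large population.

Communication failures were analyzed by Bonnet and Flayac \cite{BF}, and delays of arbitrary size by Haskovec \cite{H} and Rodriguez Cartabia \cite{RC}; see \cite{PC} for the linear theory. Continelli and Pignotti \cite{CP} combined the two effects. For all-to-all interaction, a constant delay and a common on-off weight $\alpha(t)$, they proved exponential consensus at a rate independent of the number $N$ of agents. Directed networks with pair-dependent weights and delays are covered in \cite{CCP1,CCP2}. There, however, the rate is of order $N^{-\gamma}$ or smaller, where $\gamma$ is the depth of the graph. The general discrete-time estimates also deteriorate exponentially with $N$ \cite{BT,NO}. Sharper estimates are known for linear schemes with fixed delays \cite{TR}, and for asynchronous linear or $\ell^p$ averaging without delays \cite{EPP,ANP,Gan}.

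Here, we deal with the nonlinear model
$$\frac{d}{dt}x_i(t)=\alpha_i(t)\sum_{j:j\ne i}p_{ij}\,\phi_{ij}\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad i=1,\dots,N.$$
The opinions are scalar, and the couplings are reciprocal, nondecreasing and Lipschitz continuous. The weights $\alpha_i$ satisfy the persistence condition of \cite{CP}, and the delays are bounded and measurable. We compare this system with the \emph{ideal} one, in which $\alpha_i\equiv1$ and $\tau_{ij}\equiv0$. Theorem \ref{main} shows that it contracts the diameter as fast as the ideal one does, up to a change of scale and a factor that do not depend on the network. No spectral gap, homogeneity or nondegeneracy of the couplings is assumed. For instance, the optimal decay estimate for a degenerate $p$-Laplacian flow on any connected graph survives bounded delays of any size.

The two usual approaches do not give such a result. Differentiating the energy along the solution produces an error that can be absorbed only if the delay is small. Freezing the coefficients $\phi_{ij}(r)/r$ produces a linear system with time-dependent weights, and under a delay such systems can be exponentially slow in $N$, even if the weights are symmetric (Proposition \ref{pump}).

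We proceed differently. Given a delayed solution $x$, we construct a curve $y$ which follows the ideal dynamics as far as it can while staying within a distance $\eps$ of the \emph{whole recent history} of $x$. The main observation is that this constraint can slow an agent down, but it never accelerates the agent or pushes it against the ideal force. So $y$ solves the \emph{undelayed} model with new weights in $[0,1]$, and its energy decreases, however large the delay is. Since $2\eps$ can be chosen smaller than the diameter of $x$ by a fixed factor, consensus for $y$ forces $x$ to contract.

This argument applies to every gradient system with an equilibrium whose gradient step is nonexpansive in the maximum norm. The class includes models with leaders or antagonistic links, and smooth duals of convex network flow problems. Tseng, Bertsekas and Tsitsiklis \cite{TBT} proved convergence of asynchronous iterations for nonexpansive maps, with a step size independent of the delays. The convergence rates we know of require a strict contraction, as in \cite{CM}, or a step size that is small compared with the inverse of the delay \cite[Section 7.5]{BT}. Theorem \ref{grad} requires neither. For equally weighted agents, it gives an $O(N/t)$ bound on the energy gap per agent. Under a Polyak-\L ojasiewicz inequality, it gives the ideal exponential rate up to a factor of order $\log N$.

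Some of our tools are classical. The curve $y$ is a sweeping process in the sense of Moreau \cite{M}. The passage from a mean square estimate to a uniform one is a nonlinear form of the link between mixing and hitting times \cite{A,PS}, and Section 4 uses a transformation of Hopf-Cole type. Our overall constants grow exponentially with the delay bound, as those of \cite{CP} do.

The paper is organized as follows. In Section 2, we prove the comparison with the ideal model. In Section 3, we consider general gradient systems. In Section 4, we return to the vector-valued model of \cite{CP}, now on a reciprocal network and with a Lipschitz influence function. In Section 5, we show that weights attached to links, or a directed network, may make consensus exponentially slow.

\section{The model with nonlinear coupling, time delays and attractive-lacking interaction}
Consider $N\ge2$ agents. The network is given by numbers $p_{ij}\ge0$, $i\ne j$, and masses $m_i>0$ such that
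\begin{equation}\label{net}
\sum_{j:j\ne i}p_{ij}\le1,\qquad \sum_im_i=1,\qquad m_ip_{ij}=m_jp_{ji}.
\end{equation}
For a connected undirected graph with adjacency matrix $(\chi_{ij})$, one may take $p_{ij}=\chi_{ij}/(N-1)$ with equal masses, or $p_{ij}=\chi_{ij}/\deg(i)$ with masses proportional to the degrees. The opinions $x_i(t)\in\RR$ obey
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\alpha_i(t)\sum_{j:j\ne i}p_{ij}\,\phi_{ij}\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad t>0,
\end{equation}
with continuous initial data on $[-\tau,0]$. Here $\tau>0$, and the functions $\tau_{ij}:[0,+\infty)\to[0,\tau]$ and $\alpha_i:[0,+\infty)\to[0,1]$ are measurable. Solutions are locally absolutely continuous for $t\ge0$, and differential relations are understood almost everywhere. We make the following assumptions.
\begin{itemize}
\item[(WF)] There exist $T,\bar\alpha>0$ such that $\int_t^{t+T}\alpha_i(s)\,ds\ge\bar\alpha$ for all $t\ge0$ and all $i$.
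\item[(C)] Each $\phi_{ij}:\RR\to\RR$ is nondecreasing and $K$-Lipschitz, with $\phi_{ij}(0)=0$ and $\phi_{ji}(-r)=-\phi_{ij}(r)$.
\end{itemize}
Up to doubling $T$, (WF) is the condition of \cite{CP}, imposed on each agent separately. We set
\begin{equation}\label{const}
\theta:=e^{-K\tau},\qquad H:=2T+\tau,\qquad a:=\frac{1-e^{-K\bar\alpha}}{K},\qquad b:=\frac{a^2}{H(1+2KH)^2}.
\end{equation}
Note that $a\le\min\{T,1/K\}$ and $b\le H$. The diameter of the recent history is
$$D(t):=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|x_i(s)-x_j(s')|.$$

\begin{defn}
An \emph{ideal solution} is a solution $w$ to \eqref{model} with $\alpha_i\equiv1$ and $\tau_{ij}\equiv0$. Write $\diam w=\max_{i,j}|w_i-w_j|$. For $\rho>0$, the \emph{ideal consensus time} $t_*(\rho)\in(0,+\infty]$ is the first time $t$ such that every ideal solution with $\diam w(0)\le\rho$ satisfies $\diam w(t)\le\rho/8$.
\end{defn}

\begin{thm}\label{main}
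Assume \eqref{net}, (WF) and (C), and set $C_0:=3\cdot10^4(H/a)^3(1+2KH)^2$. Let $x$ be a solution to \eqref{model}. If $S\ge0$, $\Delta>0$ and $D(S)\le\Delta$, then
\begin{equation}\label{step}
D(t)\le\Big(1-\frac\theta8\Big)\Delta,\qquad\forall t\ge S+C_0\,t_*(\theta\Delta).
\end{equation}
Consequently, for $0<r<D(0)$, we have $D(t)\le r$ as soon as
\begin{equation}\label{total}
t\ge C_0\Big(1+\frac8\theta\ln\frac{D(0)}r\Big)\sup_{\theta r\le\rho\le\theta D(0)}t_*(\rho).
\end{equation}
\end{thm}

\begin{oss}
Let the network be connected and let $\phi_{ij}(r)=|r|^{q-2}r$ with $q>2$. Only the values $|r|\le D(0)$ matter, so the theorem applies with $K=(q-1)D(0)^{q-2}$. By scaling, $t_*(\rho)=\rho^{2-q}t_*(1)$. Iterating \eqref{step} and summing a geometric series, we get
$$D(t)\le C\Big(\frac{t_*(1)}{t}\Big)^{1/(q-2)},\qquad\forall t>0,$$
where $C$ depends only on $q,D(0),T,\bar\alpha,\tau$. On every network, this order is optimal for large $t$. Indeed, for each $t<\rho^{2-q}t_*(1)$, some ideal solution of initial diameter at most $\rho$ has diameter larger than $\rho/8$ at time $t$.
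\end{oss}

\begin{oss}\label{hold}
The theorem also covers failures of single links, reciprocal or not, if an agent keeps using the last value it has received. In this case, outages of length at most $T_1$ amount to measurable delays bounded by $\tau+T_1$.
\end{oss}

\subsection{Proof of Theorem \ref{main}}
On $\RR^N$ we use the norms $\|u\|_\infty=\max_i|u_i|$ and $\|u\|_2=(\sum_im_iu_i^2)^{1/2}$. We define
$$f_i(u):=\sum_{j:j\ne i}p_{ij}\phi_{ij}(u_j-u_i),\qquad E(u):=\frac12\sum_{i\ne j}m_ip_{ij}\int_0^{u_j-u_i}\phi_{ij}(r)\,dr.$$
With the convention $\tau_{ii}\equiv0$, system \eqref{model} reads
\begin{equation}\label{abs}
x_i'(t)=\alpha_i(t)f_i\big(x^{(i)}(t)\big),\qquad x^{(i)}(t):=\big(x_j(t-\tau_{ij}(t))\big)_{j=1,\dots,N}.
\end{equation}
By \eqref{net} and (C),
\begin{equation}\label{oneside}
f_i(u)-f_i(v)\le K\Big(\max_j(u_j-v_j)-(u_i-v_i)\Big).
\end{equation}
In particular, the following properties hold.
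\begin{itemize}
\item[(G1)] $E\in C^1(\RR^N)$, $\partial_iE=-m_if_i$, and the set $Z:=\{z:f(z)=0\}$ is not empty.
\item[(G2)] $f_i(u)-f_i(v)\le K\big(\|u-v\|_\infty-(u_i-v_i)\big)$ for all $u,v\in\RR^N$ and all $i$.
\end{itemize}
Condition (G2) says exactly that $u\mapsto u+f(u)/K$ is nonexpansive for $\|\cdot\|_\infty$.

In the lemmas below, $x$ is a solution to \eqref{abs}, and \emph{we only use} (G1), (G2) \emph{and} (WF). These conditions, like (C), are preserved by the reflection $x\mapsto-x$, $f\mapsto-f(-\,\cdot)$. We refer to this fact as symmetry.

\begin{lem}\label{convex}
The function $E$ is convex, $Z$ is the set of its minimizers, and $\|f(u)-f(v)\|_2\le2K\|u-v\|_2$.
\end{lem}
\begin{proof}
Mollification preserves (G2) and the relation $\partial_iE=-m_if_i$, so it suffices to prove convexity and the Lipschitz bound for smooth $E$. By (G2), the matrix $I+Df/K$ has spectral radius at most $1$. It is self-adjoint for the scalar product associated with $\|\cdot\|_2$. Hence, the spectrum of $-Df$ lies in $[0,2K]$, which gives both properties. The critical points of a convex function are its minimizers.
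\end{proof}
From now on, we normalize $\min E=0$.

\begin{lem}\label{maxp}
Let $\mathcal W$ be a finite family of continuous functions on $[S-\tau,S']$ and let $c\in\RR$. Denote by $W(t)$ the maximum of $c$ and of all values $w(s)$, with $w\in\mathcal W$ and $s\in[S-\tau,t]$. Assume that $W(S)=c$ and that, on $[S,S']$, each $w\in\mathcal W$ either satisfies $w\le c$, or is absolutely continuous with $w'\le K(W-w)$. Then $W\equiv c$.
\end{lem}
\begin{proof}
In both cases, $w(t)-c\le K\int_S^te^{-K(t-s)}(W(s)-c)\,ds$. Thus $W(t)-c\le K\int_S^t(W(s)-c)\,ds$, and Gronwall's inequality concludes the proof.
\end{proof}
Let $z\in Z$. Applying the lemma to the functions $\pm(x_i-z_i)$ and using (G2), we find
\begin{equation}\label{ball}
\|x(t)-z\|_\infty\le R\ \text{ on }[S-\tau,S]\quad\Longrightarrow\quad\|x(t)-z\|_\infty\le R\ \text{ on }[S-\tau,+\infty).
\end{equation}
This holds for all weights with values in $[0,1]$, even without (WF). It follows that $x$ is bounded, and Lipschitz continuous on $[0,+\infty)$. For \eqref{model}, constant vectors belong to $Z$, so $D$ is nonincreasing.

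\begin{lem}\label{pe}
Let $s\ge T$, let $g\ge0$ be a constant and let $e\ge0$ be an integrable function. If $w(s-T)\ge0$ and $w'\ge\alpha_i(g-Kw)-e$ on $[s-T,s]$, then $w(s)\ge ag-\int_{s-T}^se$.
\end{lem}
\begin{proof}
With $A(r)=K\int_r^s\alpha_i$, variation of constants gives
$$w(s)\ge\int_{s-T}^s\exp(-A(r))\big(\alpha_i(r)g-e(r)\big)dr\ge\frac gK\big(1-\exp(-A(s-T))\big)-\int_{s-T}^se.$$
It remains to note that $A(s-T)\ge K\bar\alpha$.
\end{proof}

The motion of a single agent during one delay interval is measured by the nonincreasing function
$$\sigma(S):=\frac12\sup\big\{\|x(t)-x(s)\|_\infty:\ s,t\ge S-\tau,\ |t-s|\le\tau\big\}.$$

\begin{defn}
A Lipschitz curve $y:[S,+\infty)\to\RR^N$ is an \emph{$\eps$-shadow} of $x$ if
\begin{equation}\label{close}
\|x(s)-y(t)\|_\infty\le\eps,\qquad\forall t\ge S,\ \forall s\in[t-\tau,t],
\end{equation}
and there are measurable weights $\beta_i$ with values in $[0,1]$ such that
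\begin{equation}\label{undel}
y_i'(t)=\beta_i(t)f_i(y(t)),\qquad i=1,\dots,N.
\end{equation}
\end{defn}
For an $\eps$-shadow we have $\|x^{(i)}(t)-y(t)\|_\infty\le\eps$, so (G2) yields
\begin{equation}\label{key}
f_i(x^{(i)}(t))\le f_i(y(t))+K\big(\eps+y_i(t)-x_i(t)\big).
\end{equation}
Only \eqref{close} is needed for \eqref{key}. On the other hand, \eqref{undel} and $\beta_i\ge\beta_i^2$ give
\begin{equation}\label{diss}
\frac d{dt}E(y(t))=-\sum_im_i\beta_if_i(y)^2\le-\|y'(t)\|_2^2.
\end{equation}

\begin{lem}\label{osc}
Let $y$ be an $\eps$-shadow on $[S,+\infty)$, with $S\ge0$, such that $\|f(y(t))\|_\infty\le\delta$ for all $t\ge S$. Then $\sigma(S+\tau)\le(1-\theta)\eps+\delta\tau$.
\end{lem}
\begin{proof}
The function $w=\eps+y_i-x_i$ takes values in $[0,2\eps]$. By \eqref{key},
$$w'\ge(\beta_i-\alpha_i)f_i(y)-K\alpha_iw\ge-\delta-Kw.$$
For $S\le s\le t\le s+\tau$, this gives $w(t)\ge\theta w(s)-\delta\tau$. Therefore,
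$$x_i(t)-x_i(s)=y_i(t)-y_i(s)+w(s)-w(t)\le2\delta\tau+2(1-\theta)\eps.$$
The lower bound follows by symmetry.
\end{proof}

The next lemma is the step that removes the delays.
\begin{lem}\label{exist}
Let $S\ge\tau$, $z\in Z$ and $\sigma(S)\le\eps\le R$. Assume that $\|x(t)-z\|_\infty\le R$ for all $t\ge S-\tau$. Then $x$ has an $\eps$-shadow $y$ on $[S,+\infty)$ such that $\|y(t)-z\|_\infty\le R-\eps$ for all $t\ge S$.
\end{lem}
\begin{proof}
For $t\ge S$, we set
$$l_i(t):=\max_{[t-\tau,t]}x_i-\eps,\qquad r_i(t):=\min_{[t-\tau,t]}x_i+\eps.$$
These functions are bounded and Lipschitz, and $l_i\le r_i$ because $\sigma(S)\le\eps$. Condition \eqref{close} means that $l_i\le y_i\le r_i$. Since $l_i\le z_i+(R-\eps)$ and $r_i\ge z_i-(R-\eps)$, we can choose $y_i(S)\in[l_i(S),r_i(S)]$ with $|y_i(S)-z_i|\le R-\eps$.

Let $\tilde f$ be a bounded Lipschitz field that equals $f$ on a cube containing all the boxes $\prod_i[l_i(t),r_i(t)]$. For $k\in\N$, we solve
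$$(y_i^k)'=\tilde f_i(y^k)+k(l_i-y^k_i)_+-k(y^k_i-r_i)_+,\qquad y^k(S)=y(S).$$
Where $l_i-y_i^k>0$, its derivative is at most $C-k(l_i-y_i^k)$, with $C$ independent of $k$. Hence $(l_i-y_i^k)_+\le C/k$, and likewise $(y_i^k-r_i)_+\le C/k$. So the curves $y^k$ are uniformly Lipschitz, and a subsequence converges locally uniformly to a curve $y$ with $l_i\le y_i\le r_i$. Near a time at which $y_i>l_i$, the first penalty vanishes for large $k$, and similarly for the second one. Thus,
\begin{equation}\label{sweep}
y_i'\le f_i(y)\ \text{ on }\{y_i>l_i\},\qquad y_i'\ge f_i(y)\ \text{ on }\{y_i<r_i\}.
\end{equation}

Now we prove \eqref{undel}. Fix $t>S$ at which $x_i,y_i,l_i,r_i$ are differentiable and \eqref{abs}, \eqref{sweep} hold. Suppose that $y_i'(t)>f_i(y(t))$. Then the nonnegative function $y_i-l_i$ vanishes at $t$, so $y_i'(t)=l_i'(t)$.

We claim that $y_i'(t)\le0$. Otherwise, $l_i(t+h)>l_i(t)$ for all small $h>0$, so the maximum defining $l_i(t+h)$ is attained in $(t,t+h]$. Letting $h\to0$, we get $l_i(t)=x_i(t)-\eps$. Thus the nonnegative function $\eps+y_i-x_i$ vanishes at $t$, and $y_i'(t)=x_i'(t)$. By \eqref{key},
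$$0<y_i'(t)=\alpha_i(t)f_i(x^{(i)}(t))\le f_i(x^{(i)}(t))\le f_i(y(t)),$$
which is a contradiction.

So $y_i'>f_i(y)$ implies $f_i(y)<y_i'\le0$. By symmetry, $y_i'<f_i(y)$ implies $0\le y_i'<f_i(y)$. In all cases, $y_i'$ lies between $0$ and $f_i(y)$, which is \eqref{undel}. Finally, \eqref{ball} for the undelayed system \eqref{undel} gives $\|y(t)-z\|_\infty\le R-\eps$.
\end{proof}

We do not know that the weights $\beta_i$ satisfy (WF). Nevertheless, the shadow inherits enough dissipation from $x$.
\begin{lem}\label{decay}
Every $\eps$-shadow $y$ on $[S,+\infty)$, $S\ge0$, satisfies
\begin{equation}\label{descent}
E(y(t))-E(y(t+H))\ge b\,\|f(y(t))\|_2^2,\qquad\forall t\ge S.
\end{equation}
If, in addition, $\|y(t)-z\|_\infty\le r$ for some $z\in Z$ and all $t\ge S$, then
\begin{equation}\label{1n}
E(y(S+nH))\le\frac{r^2}{bn},\qquad\forall n\ge1.
\end{equation}
\end{lem}
\begin{proof}
Fix $t\ge S$. We set $J=[t,t+H]$, $v_i=\int_J|y_i'|$ and $e_i(s)=|f_i(y(s))-f_i(y(t))|$. We prove \eqref{descent} for the shadows that satisfy \eqref{sweep}. These are the ones given by Lemma \ref{exist}, and \emph{in the statement of the present lemma and in all its applications, a shadow is understood to satisfy \eqref{sweep}}. We claim that
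\begin{equation}\label{obs}
a\,|f_i(y(t))|\le v_i+\int_Je_i.
\end{equation}
By symmetry, we may assume $g:=-f_i(y(t))\ge0$, so that $f_i(y)\le-g+e_i$ on $J$. We distinguish two cases.

\textit{Case I.} Assume that $y_i>l_i$ on $[t+H-T,t+H]$. Integrating \eqref{sweep} over this interval, we get $gT\le v_i+\int_Je_i$. Since $a\le T$, \eqref{obs} follows.

\textit{Case II.} Assume that $y_i(s_1)=l_i(s_1)$ for some $s_1\in[t+H-T,t+H]$. Then $x_i(s_2)=y_i(s_1)+\eps$ for some $s_2\in[s_1-\tau,s_1]$, and $[s_2-T,s_2]\subset J$. On $J$, the function $w=\eps+\max_Jy_i-x_i$ satisfies $w\ge\eps+y_i-x_i\ge0$. Moreover, $w(s_2)\le v_i$. By \eqref{key},
$$w'=-\alpha_if_i(x^{(i)})\ge\alpha_i(g-Kw)-e_i.$$
Lemma \ref{pe} gives $v_i\ge w(s_2)\ge ag-\int_Je_i$, which is \eqref{obs}.

By Lemma \ref{convex}, $\|e(s)\|_2\le2K\|v\|_2$ on $J$. So \eqref{obs} implies $a\|f(y(t))\|_2\le(1+2KH)\|v\|_2$. The Cauchy-Schwarz inequality and \eqref{diss} give $\|v\|_2^2\le H\big(E(y(t))-E(y(t+H))\big)$. This proves \eqref{descent}.

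To prove \eqref{1n}, we may assume $r>0$. By convexity, $E(y)\le\|f(y)\|_2\|y-z\|_2\le r\|f(y)\|_2$. Hence the numbers $E_n=E(y(S+nH))$ satisfy $E_n-E_{n+1}\ge bE_n^2/r^2$. As long as $E_{n+1}>0$, this gives $1/E_{n+1}\ge1/E_n+b/r^2$, and \eqref{1n} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We set $R=\Delta/2$, $\rho=\theta\Delta$ and $t_*=t_*(\rho)$, which we may assume finite. After a translation, $|x_i(t)|\le R$ for all $i$ and $t\ge S-\tau$. Ideal solutions satisfy $|w_i'|\le K\diam w$, so $\diam w(t)\ge e^{-2Kt}\diam w(0)$. Therefore $t_*\ge(\ln8)/(2K)\ge a$. We define
$$k=\lceil6t_*/a\rceil,\qquad L=kH,\qquad n=\lceil4096L/b\rceil,\qquad t_1=S+\tau+nH.$$
Then $\max\{t_*,H\}\le L\le7Ht_*/a$, and
\begin{equation}\label{time}
t_1+L-S\le4099\,LH/b\le C_0t_*.
\end{equation}

\textit{Step 1: most agents stay away from one extreme.} The constant curve $0$ satisfies \eqref{close} with $\eps=R$, and \eqref{undel}. So Lemma \ref{osc}, with $\delta=0$, gives
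$$\sigma(S+\tau)\le\eps:=(1-\theta)R=R-\rho/2.$$
Let $y$ be the $\eps$-shadow on $[S+\tau,+\infty)$ given by Lemma \ref{exist}. Then $\|y\|_\infty\le\rho/2$ and, by \eqref{1n}, $E_1:=E(y(t_1))\le\rho^2/(4bn)$.

Let $w$ be the ideal solution with $w(0)=y(t_1)$. Since $\diam w(t_*)\le\rho/8$, either $\max_iw_i(t_*)\le\rho/16$ or $\min_iw_i(t_*)\ge-\rho/16$. The reflection does not change $t_*$, so we may assume the former. We set
$$V_i:=|w_i(t_*)-y_i(t_1)|+\int_{t_1}^{t_1+L}|y_i'(t)|\,dt.$$
Both $w$ and $y$ satisfy \eqref{diss}, whence $\|V\|_2\le\sqrt{t_*E_1}+\sqrt{LE_1}\le2\sqrt{LE_1}$. Let $A=\{i:V_i\le\rho/16\}$. By Chebyshev's inequality,
\begin{equation}\label{mass}
\sum_{i\notin A}m_i\le\frac{256L}{bn}\le\frac1{16}.
\end{equation}
For $i\in A$ we have $y_i\le\rho/8$ on $[t_1,t_1+L]$. Thus, by \eqref{close},
\begin{equation}\label{low}
x_i(t)\le R-\frac{3\rho}8,\qquad\forall i\in A,\ \forall t\in[t_1-\tau,t_1+L].
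\end{equation}

\textit{Step 2: a stationary barrier.} Let $\mu=\rho/(16t_*)$. Let $g$ minimize $E(g)-\mu\sum_im_ig_i$ over the compact set of all $g\in[0,\rho]^N$ that vanish on $A$. If $g_i>0$, minimality gives $f_i(g)\ge-\mu$. If $g_i=0$, then $f_i(g)\ge0$ by (C). So $f_i(g)\ge-\mu$ for all $i$.

Let $\bar w$ be the ideal solution with $\bar w(0)=g$. By \eqref{oneside}, Lemma \ref{maxp} applies to the functions $g_i-\mu t-\bar w_i(t)$, extended by $0$ for $t<0$. It gives $g_i\le\mu t_*+\bar w_i(t_*)$. By reciprocity, the mean $\sum_im_i\bar w_i$ is constant, and by \eqref{mass} it is at most $\rho/16$. Since $\diam\bar w(t_*)\le\rho/8$, we obtain
\begin{equation}\label{gbound}
0\le g_i\le\frac\rho{16}+\frac\rho{16}+\frac\rho8=\frac\rho4.
\end{equation}
In particular, the constraint $g_i\le\rho$ is not active. Hence, by minimality, $f_i(g)\le-\mu$ for all $i\notin A$.

\textit{Step 3: the remaining agents follow.} We set
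$$u_i(t)=x_i(t)-g_i-R+\frac{3\rho}8,\qquad\omega(t)=\max\Big\{0,\ \max_i\max_{[t-\tau,t]}u_i\Big\}.$$
Then $\omega(t_1)\le3\rho/8$. By \eqref{low}, $u_i\le0$ on $[t_1-\tau,t_1+L]$ for $i\in A$. For $i\notin A$, \eqref{oneside} and Step 2 give
$$u_i'\le\alpha_i\big(-\mu+K(\omega-u_i)\big).$$
So, by Lemma \ref{maxp}, $\omega$ is nonincreasing on $[t_1,t_1+L]$. Now fix $t\in[t_1,t_1+L-H]$ and $i\notin A$. Lemma \ref{pe}, applied to the function $\omega(t)-u_i(\cdot)$, shows that $u_i\le\omega(t)-a\mu$ on $[t+T,t+H]$. Therefore,
$$\omega(t+H)\le\max\{0,\omega(t)-a\mu\}.$$
Since $ka\mu\ge3\rho/8$, we find $\omega(t_1+L)=0$. By \eqref{gbound}, all opinions lie in $[-R,R-\rho/8]$ during $[t_1+L-\tau,t_1+L]$. Thus $D(t_1+L)\le(1-\theta/8)\Delta$, and \eqref{step} follows from \eqref{time}.

Finally, we apply \eqref{step} with $\Delta=(1-\theta/8)^jD(0)$, $j=0,1,\dots$, as long as $\Delta>r$. There are at most $1+(8/\theta)\ln(D(0)/r)$ such steps, which proves \eqref{total}.
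\end{proof}

\section{Gradient systems with time delays and attractive-lacking interaction}
Now, we consider \eqref{abs} for any field $f$ satisfying (G1) and (G2), with positive masses of sum $1$. For smooth $f$, (G2) holds whenever
$$\sum_{j:j\ne i}|\partial_jf_i|\le-\partial_if_i\le K,$$
so only weak diagonal dominance is needed. An example is
$$f_i(u)=\sum_{j:j\ne i}p_{ij}\phi_{ij}(s_{ij}u_j-u_i)-h_i(u_i),\qquad s_{ij}=s_{ji}\in\{-1,1\},$$
provided that it has an equilibrium. Here \eqref{net} holds, the functions $\phi_{ij}=\phi_{ji}$ are odd, and all $\phi_{ij}$, $h_i$ are nondecreasing and Lipschitz. The signs describe antagonistic links, and the terms $h_i$ describe leaders, prejudices or external supplies. The equilibria need not be isolated. We set $m_*=\min_im_i$ and
$$R(t):=\min_{z\in Z}\ \max_{s\in[t-\tau,t]}\|x(s)-z\|_\infty,\qquad R_0:=R(0).$$

\begin{thm}\label{grad}
Assume (G1), (G2) and (WF). Then every solution $x$ to \eqref{abs} converges to a point $x^\infty\in Z$. Moreover, there are constants $C,c>0$, depending only on $K,T,\bar\alpha,\tau$, with the following properties.
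\begin{itemize}
\item[(i)] For all $t\ge0$,
$$E(x(t))-\min E\le\frac{CR_0^2}{m_*(1+t)}.$$
\item[(ii)] If $\|f(u)\|_2^2\ge2\lambda(E(u)-\min E)$ for all $u\in\RR^N$ and some $\lambda\in(0,2K]$, then
$$\|x(t)-x^\infty\|_\infty\le4R_0\exp\Big(-\frac{c\,\lambda\,t}{\ln(2/m_*)}\Big),\qquad\forall t\ge0.$$
\end{itemize}
\end{thm}
For the ideal gradient flow, the classical bounds are of order $R_0^2/t$ and $e^{-\lambda t}$. We do not claim that the additional factors $1/m_*$ and $\ln(2/m_*)$ are optimal.

\subsection{Proof of Theorem \ref{grad}}
Again, we normalize $\min E=0$. Using Lemmas \ref{exist} and \ref{osc} in turn, we obtain closer and closer shadows.
\begin{lem}\label{sigma}
Let $B=\tau R_0/(b\sqrt{m_*})$ and $M=(2/\theta)^{3/2}(B+R_0)$. Then $\sigma_k:=\sigma(kH)\le M/\sqrt k$ for all $k\ge1$.
\end{lem}
\begin{proof}
By \eqref{ball}, $\sigma_j\le R_0$. For $j\ge1$, let $y$ be the $\sigma_j$-shadow on $[jH,+\infty)$ given by Lemma \ref{exist} with $R=R_0$. By Lemma \ref{decay},
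\begin{equation}\label{force}
b\|f(y(t))\|_2^2\le E(y(t))\le\frac{R_0^2}{bn},\qquad\forall t\ge(j+n)H,\ \forall n\ge1.
\end{equation}
Since $\|\cdot\|_\infty\le m_*^{-1/2}\|\cdot\|_2$ and $\tau\le H$, Lemma \ref{osc} yields
\begin{equation}\label{rec}
\sigma_{j+n+1}\le(1-\theta)\sigma_j+B/\sqrt n.
\end{equation}
We argue by induction on $k$. If $k\le4/\theta$, then $\sigma_k\le R_0\le M/\sqrt k$. Otherwise, we use \eqref{rec} with $n=\lfloor\theta k\rfloor-1\ge\theta k/2$ and $j=k-\lfloor\theta k\rfloor\ge(1-\theta)k$. Since $1\le j<k$, we get
$$\sqrt k\,\sigma_k\le\sqrt{1-\theta}\,M+\sqrt{2/\theta}\,B\le\Big(1-\frac\theta2\Big)M+\frac\theta2M=M.\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{grad}}]
By Lemma \ref{convex} and \eqref{ball}, $E(x(t))\le KR_0^2$, which proves (i) for $t\le2H$. For $t>2H$, let $k=\lfloor t/(2H)\rfloor$ and let $y$ be the $\sigma_k$-shadow used above. By Lemma \ref{convex},
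$$E(x(t))\le E(y(t))+\|f(y(t))\|_2\,\sigma_k+K\sigma_k^2.$$
By \eqref{force} with $j=n=k$ and Lemma \ref{sigma}, each term is at most $CR_0^2/(m_*k)$. This proves (i).

Let $x^\infty$ be the limit of $x(t_l)$ along some sequence $t_l\to\infty$. By (i), $x^\infty\in Z$. Since $\sigma(t_l)\to0$, the whole history on $[t_l-\tau,t_l]$ tends to $x^\infty$. Then \eqref{ball} shows that $x(t)\to x^\infty$.

Now we prove (ii). Along the flow $w'=f(w)$, the assumption gives $(\sqrt{E(w)})'\le-\sqrt{\lambda/2}\,\|w'\|_2$ as long as $E(w)>0$, and $E(w(t))\to0$. Hence every $u$ is within $\|\cdot\|_2$-distance $\sqrt{2E(u)/\lambda}$ of $Z$, a well-known fact (see \cite{KNS}).

Fix $S\ge0$, let $R=R(S)$, and let $z\in Z$ attain the minimum defining it. Lemma \ref{osc}, applied to the constant curve $z$, gives $\sigma(S+\tau)\le(1-\theta)R$. Let $y$ be the $(1-\theta)R$-shadow on $[S+\tau,+\infty)$ given by Lemma \ref{exist}. By Lemma \ref{decay}, the numbers $E_n=E(y(S+\tau+nH))$ satisfy
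$$E_n\le\frac{(\theta R)^2}{bn},\qquad E_{n+1}\le e^{-2b\lambda}E_n.$$
Let $n_0=\lceil1/(b\lambda)\rceil$, $k=\lceil\frac12\ln(8/m_*)\rceil$ and $\Theta=\tau+(k+1)n_0H$. Then $E_{n_0}\le\lambda(\theta R)^2$, and so $E(y(S+\Theta))\le\lambda(\theta R)^2m_*/8$. Thus $y(S+\Theta)$ is within $\|\cdot\|_\infty$-distance $\theta R/2$ of $Z$. By \eqref{close},
$$R(S+\Theta)\le(1-\theta/2)R(S).$$
Since $R(\cdot)$ is nonincreasing, $R(t)\le2R_0e^{-\theta t/(2\Theta)}$. To conclude, note that $\Theta\le C\lambda^{-1}\ln(2/m_*)$ and that, by \eqref{ball}, $\|x(t)-x^\infty\|_\infty\le2R(t)$.
\end{proof}

\begin{oss}
Theorems \ref{main} and \ref{grad} apply to the partially asynchronous iteration of \cite{TBT} with the delay-independent step $1/(4K)$. In this iteration, an active agent adds $f_i/(4K)$ to its value. The field is evaluated at the agent's own current value and at values of the other agents that are at most $Q$ steps old. Each agent is active at least once in any $Q$ consecutive steps.

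Let each step last a time $1/(2K)$, and interpolate linearly. By (G2), $f_i$ is nonincreasing and $2K$-Lipschitz in its $i$-th argument. So, with the other arguments frozen, $f_i$ stays between its initial value and half of it during an active step. The interpolation therefore solves \eqref{abs}, with $\alpha_i\in[1/2,1]$ in active steps and $\alpha_i=0$ otherwise. One can take $\tau=T=(Q+1)/(2K)$ and $\bar\alpha=1/(4K)$.
\end{oss}

\section{The Hegselmann-Krause model with a nonsymmetric influence function}
In this section, the opinions belong to $\RR^d$ and satisfy
\begin{equation}\label{hk}
\frac d{dt}x_i(t)=\alpha_i(t)\sum_{j:j\ne i}p_{ij}\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big).
\end{equation}
As in \cite{CP}, the function $\psi$ is positive, bounded and continuous, and $K=\|\psi\|_\infty$. It need not be symmetric or monotone, so \eqref{hk} is not a gradient system in general. Let $\Omega$ be the convex hull of the initial data and let $\psi_0=\min_{\Omega\times\Omega}\psi$. In addition to the hypotheses of \cite{CP}, we assume that, for some $\ell>0$,
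\begin{equation}\label{lip}
|\psi(\xi,\zeta)-\psi(\xi,\xi)|\le\ell\,|\zeta-\xi|,\qquad\forall\xi,\zeta\in\Omega.
\end{equation}
We set $\Lambda=\ell^2/\psi_0^2$. We denote by $t_{\rm mix}$ the ideal consensus time for the linear coupling $\phi_{ij}(r)=r$. It does not depend on $\rho$, and it is a total variation mixing time of the random walk with rates $p_{ij}$. For $p_{ij}=1/(N-1)$, one has $t_{\rm mix}\le\ln8$.

\begin{thm}\label{vector}
Assume \eqref{net}, (WF) and \eqref{lip}, and let the network be connected. Then every solution to \eqref{hk} satisfies
$$D(t)\le2D(0)\exp\Big(-\frac{c\,t}{(1+\Lambda D(0)^2)\,t_{\rm mix}}\Big),\qquad\forall t\ge0,$$
where $c>0$ depends only on $K,\psi_0,T,\bar\alpha,\tau$.
\end{thm}

\subsection{Proof of Theorem \ref{vector}}
By Lemma \ref{maxp}, applied to the functions $\langle x_i,v\rangle$ for $v\in\RR^d$, after any time $S$ the opinions remain in the convex hull of their values on $[S-\tau,S]$. Along the given solution, we consider the scalar linear system
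\begin{equation}\label{lin}
u_i'(t)=\alpha_i(t)\psi(x_i(t),x_i(t))\sum_{j:j\ne i}p_{ij}\big(u_j(t-\tau_{ij}(t))-u_i(t)\big).
\end{equation}
It has the form \eqref{model}, with $\phi_{ij}(r)=Kr$ and with weights $\alpha_i\psi(x_i,x_i)/K$ that satisfy (WF) with constant $\bar\alpha\psi_0/K$. Applying \eqref{step} $\lceil6/\theta\rceil$ times, we see that the diameter of any solution to \eqref{lin}, started at any time, is halved within a time $\Theta=Ct_{\rm mix}$. Here $C$ depends only on $K,\psi_0,T,\bar\alpha,\tau$.

\begin{lem}\label{hopf}
Let $z\in\RR^d$ and $F_z(\xi)=e^{\Lambda|\xi-z|^2}$. Then the functions $F_z(x_i(t))$ satisfy \eqref{lin} with $\le$ in place of the equality.
\end{lem}
\begin{proof}
Let $\xi,\zeta\in\Omega$, $h=\zeta-\xi$, $q=\psi(\xi,\zeta)/\psi(\xi,\xi)$ and $s=2\Lambda\langle\xi-z,h\rangle$. By \eqref{lip},
$$\ln q-1+\frac1q\le\frac{(q-1)^2}q\le\Lambda|h|^2.$$
Since $e^r\ge q(r+1-\ln q)$ for all $r\in\RR$, it follows that $e^{s+\Lambda|h|^2}-1\ge qs$. Multiplying by $\psi(\xi,\xi)F_z(\xi)$, we get
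$$\psi(\xi,\zeta)\langle\nabla F_z(\xi),\zeta-\xi\rangle\le\psi(\xi,\xi)\big(F_z(\zeta)-F_z(\xi)\big).$$
The chain rule concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{vector}}]
Fix $S\ge0$ and set $\Delta=D(S)$, $\Delta'=D(S+\Theta)\le\Delta$. We claim that
\begin{equation}\label{contr}
\Delta-\Delta'\ge\frac{\Delta}{16(1+\Lambda\Delta^2)}.
\end{equation}
We may assume $\Delta'>0$. Choose $P=x_i(s)$ and $Q=x_j(s')$, with $s,s'\in[S+\Theta-\tau,S+\Theta]$, such that $|P-Q|=\Delta'$. We set
$$v=\frac{P-Q}{\Delta'},\qquad z_+=Q-\Delta v,\qquad z_-=P+\Delta v.$$
Every point $\xi$ of the history on $[S-\tau,S]$ is within distance $\Delta$ of $P$ and $Q$. Hence $|\xi-z_\pm|\le2\Delta$, and
$$|\xi-z_+|^2+|\xi-z_-|^2=|\xi-Q|^2+|\xi-P|^2+2\Delta^2+2\Delta\Delta'\le6\Delta^2.$$
By Lemma \ref{hopf}, the functions $U_l^\pm=e^{4\Lambda\Delta^2}-F_{z_\pm}(x_l)$ are supersolutions to \eqref{lin}. On $[S-\tau,S]$ they are nonnegative and satisfy
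$$\max\{U_l^+,U_l^-\}\ge\eta:=e^{4\Lambda\Delta^2}-e^{3\Lambda\Delta^2}.$$
Let $u$ solve \eqref{lin} for $t>S$, with $u_l=\min\{U_l^+,\eta\}$ on $[S-\tau,S]$. The inequalities $U_l^+\ge u_l$ and $U_l^-\ge\eta-u_l$ hold on $[S-\tau,S]$, and by Lemma \ref{maxp} they persist. The initial diameter of $u$ is at most $\eta$, so
$$U_i^+(s)+U_j^-(s')\ge\eta+u_i(s)-u_j(s')\ge\eta/2.$$
Since $|P-z_+|=|Q-z_-|=\Delta+\Delta'$, this means that
$$1-e^{-\Lambda(4\Delta^2-(\Delta+\Delta')^2)}\ge\frac{1-e^{-\Lambda\Delta^2}}4\ge\frac{\Lambda\Delta^2}{4(1+\Lambda\Delta^2)}.$$
The left-hand side is at most $\Lambda(\Delta-\Delta')(3\Delta+\Delta')\le4\Lambda\Delta(\Delta-\Delta')$, which proves \eqref{contr}. Since $\Delta\le D(0)$, the theorem follows by iterating \eqref{contr}.
\end{proof}

\section{Models with link failures or directed interaction}
So far, the weights were attached to the agents and the network was reciprocal. We show that neither assumption can be dropped, even for linear couplings. In particular, an exponential dependence on $N$ is unavoidable for general directed networks or pair-dependent weights. For related mechanisms without delays, see the slow time-varying graphs of \cite{OT} and the parabolic equations of \cite{CS}. In both examples below, the ideal consensus time is of order $N^2$.

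\begin{prop}\label{pump}
Let $\tau>0$ and $n\ge1$. On the path $\{-2n,\dots,2n\}$, consider
$$x_i'(t)=\frac12\sum_{j:|j-i|=1}\alpha_{ij}(t)\big(x_j(t-\tau)-x_i(t)\big).$$
There are $4\tau$-periodic weights $\alpha_{ij}=\alpha_{ji}\in\{0,1\}$, each with integral $\tau/2$ over a period, and a solution such that $D(t)\ge D(0)/2>0$ for all $t\le2\tau\lfloor e^{n\tau/4}/4\rfloor$.
\end{prop}
\begin{proof}
Consider the triples $I_k=(2k,2k+1,2k+2)$, $0\le k<n$, and their mirror images $-I_k$. We divide time into rounds of length $2\tau$. Odd rounds use the triples $I_k$ with $k$ even and $-I_k$ with $k$ odd, and even rounds use the others. The triples of one round are disjoint. In each such triple $(i,j,l)$, the link $\{i,j\}$ is active for a time $\tau/2$, and then the link $\{j,l\}$ is active for a time $\tau/2$. All links are off in the second half of the round.

We take the constant initial data $x_i=\operatorname{sign}(i)$, so that $|x_i(t)|\le1$ and $D(0)=2$. While a link is active, the delayed opinions are those at the beginning of the round. With $\kappa=e^{-\tau/4}$ and $\nu=1-\kappa$, the increments of $x_i,x_j,x_l$ over the round are therefore
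$$\nu(x_j-x_i),\qquad\kappa\nu(x_i-x_j)+\nu(x_l-x_j),\qquad\nu(x_j-x_l).$$
Let $c_{2k+1}=c_{2k+2}=\kappa^{-k-1}$. The sum $\sum_{i\ge1}c_i(1-x_i)$ vanishes initially. It is not changed by any triple other than $I_0$, and $I_0$ increases it by $\nu(x_1-x_0)\le2$. After $r$ rounds, we thus have $1-x_{2n}\le2r\kappa^n$. In the same way, $1+x_{-2n}\le2r\kappa^n$. So $D(2\tau r)\ge1$ for $r\le\kappa^{-n}/4$, and $D$ is nonincreasing by Lemma \ref{maxp}.
\end{proof}
By Remark \ref{hold}, the same failures give a halving time $O(N^2)$ if the agents keep the last received values.

\begin{prop}
Let $N\ge4$ be even. On the directed cycle $\mathbb Z/N\mathbb Z$, consider $x_i'=\alpha_i(t)(x_{i+1}-x_i)$. There are weights $\alpha_i(t)\in\{1/2,1\}$ and a nonconstant solution that keeps at least half of its initial diameter for $0\le t\le\frac N{24}\sinh\frac N{80}-\frac43$.
\end{prop}
\begin{proof}
Let $s$ be the $N$-periodic function equal to $\sin(4\pi\xi/N)$ for $|\xi|\le N/4$ and to $0$ for $N/4\le|\xi|\le N/2$. We set $G(\xi)=\int_0^\xi\sinh(Ns(r)/40)\,dr$. Then $G$ is $N$-periodic and $0\le G\le B:=G(N/4)$, with $G=B$ for $N/4\le|\xi|\le N/2$. Moreover, $B\ge\frac N6\sinh\frac N{80}$. Since $Ns/40$ is $\frac\pi{10}$-Lipschitz, Taylor's formula gives
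$$|G(\xi+1)-G(\xi)-G'(\xi)|\le\frac\pi{20}e^{\pi/10}\big(1+|G'(\xi)|\big)\le\frac{1+|G'(\xi)|}4.$$
We take $\alpha_i(t)=1/2$ if $\sin(4\pi(i+3t/4)/N)>0$, and $\alpha_i(t)=1$ otherwise. Then $(\frac34-\alpha_i)G'=\frac14|G'|$ at $\xi=i+3t/4$. Hence $U_i(t)=G(i+3t/4)+t$ satisfies $U_i'\ge\alpha_i(U_{i+1}-U_i)$. The same holds for $U_{i+N/2}$, because $\alpha_{i+N/2}=\alpha_i$.

Let $x_i(0)=G(i)$, so that the initial diameter is $B$. The inequalities $x_i\le U_i$ and $B-x_i\le U_{i+N/2}$ hold at $t=0$, and by Lemma \ref{maxp} they persist. Whenever $3t/4$ is an integer, one opinion is therefore at most $t$ and another is at least $B-t$. Since the diameter is nonincreasing, the claim follows.
\end{proof}

\end{document}
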